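# The Price of Full Adaptivity in Comparison-Based Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies minimize an expected loss by comparing solutions on minibatches, and they are valued for needing little tuning. We determine whether such methods can be tuning-free on smooth nonconvex problems. Suppose the right step-size is known only up to a factor $\rho$. With function values, this uncertainty costs a factor polylogarithmic in $\rho$. We prove that with comparisons it destroys polynomial convergence. In any fixed dimension $n\ge2$, and for $\rho$ between a fixed power of $N$ and $\exp(N^{1/8})$, the smallest expected gradient norm achievable with $N$ sample comparisons is $\Theta(1/\log N)$. The lower bound holds for all randomized algorithms, even with bounded gradient noise. We then show that a distributed vote removes the obstruction whenever a minibatch notices an uphill move with probability bounded away from zero. Under this condition, the one-fifth success rule driven by one bit per worker finds an $\varepsilon$-stationary point with $\tilde{\mathcal O}(n\varepsilon^{-4})$ sample comparisons. This is the rate of tuned random search, and the initial step-size enters only through logarithms.

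## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x;\xi)],\tag{1}$$

where $F$ is smooth and possibly nonconvex, and $\xi$ is a random sample. Several workers can draw samples, but they observe neither gradients nor function values. A worker only learns which of two solutions has the smaller loss on a minibatch. This is the information used by evolution strategies (ESs) and by many random search methods.

He et al. [1] proposed a distributed evolution strategy (DES) for this setting. They call it fully adaptive because it converges for every initial step-size $\alpha$. However, DES follows a prescribed step-size schedule, and its error bound contains both $\alpha$ and $1/\alpha$. A badly scaled step-size therefore costs a polynomial factor. They also point out that classical ESs, which adapt the step-size from observed successes, have no analysis on problem (1).

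Two facts suggest that the polynomial factor should be removable. With stochastic gradients, a grid search makes nonconvex optimization tuning-free at a polylogarithmic cost [2], [3]. With noiseless comparisons, the one-fifth success rule [4] has nonasymptotic guarantees on general smooth functions without knowing their parameters [5].

We show that noise and comparisons together behave very differently. Our findings are the following.

- **Tuning-free optimization from comparisons is impossible under the assumptions of [1].** If the length scale of the problem is known up to a factor $\rho$, every algorithm needs $\min\{\rho^{\Omega(1)},e^{\Omega(1/\varepsilon)}\}$ sample comparisons to reach expected gradient norm $\varepsilon$.
- **The resulting logarithmic rate is sharp.** A multiscale method reaches accuracy $\varepsilon$ at cost $e^{\mathcal O(1/\varepsilon)}\operatorname{polylog}\rho$ in fixed dimension. The minimax rate is thus $\Theta(1/\log N)$.
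- **A vote restores the tuned rate under one further condition.** It suffices that a minibatch notices an uphill move with probability at least some $q>0$, which may be far below $1/2$. Symmetric noise and noise of bounded kurtosis both qualify. A polynomial dependence on $1/q$ is necessary.

Table 1 summarizes the bounds.

**Table 1.** Cost of reaching $\mathbb E\|\nabla f(\hat x)\|_2\le\varepsilon$ on the class of Definition 2, with $\sigma=1$ and $\rho\ge2$.

| Information | Assumptions | Cost | Result |
|---|---|---|---|
| Values | 1–3 | $\mathcal O(n\varepsilon^{-4}\log^2\rho)$ | Proposition 1, after [2], [6] |
| Comparisons | 1–3 | at least $c\min\{\rho^{1/9},e^{c/\varepsilon}\}$ | Theorem 1 |
| Comparisons | 1–3 | at most $\min\{\mathcal O(n\rho\varepsilon^{-4}),\ e^{\mathcal O(\sqrt n/\varepsilon)}\log^4\rho\}$ | Proposition 1, Theorem 2 |
| Comparisons | 1–4 | $\tilde{\mathcal O}(nq^{-2}\varepsilon^{-4})$ | Theorem 3 |

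Section 2 reviews related work. Section 3 establishes the minimax rate, and Section 4 presents the voting method. Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|$ for a generic norm, and $\|\cdot\|_*$ for its dual. The coordinate vectors are $e_1,\dots,e_n$, the indicator of an event is $\mathbb I\{\cdot\}$, and $a_+=\max\{a,0\}$. For a minibatch $\mathcal D$, $f_{\mathcal D}$ is the average of $F(\cdot;\xi)$ over $\xi\in\mathcal D$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde{\mathcal O}$ hides logarithmic factors, including powers of $\log\rho$.

## 2 Related Work

Comparison-based random search with a tuned step-size was analyzed in [7] and extended to minibatches in [1], [8]. Chayti et al. [9] obtained the complexity $\mathcal O(n\varepsilon^{-4})$ for smooth samples. Votes have been used to suppress noise in sign-based methods [10] and in comparison-based methods [11], [12]. In these works the step-size is prescribed. For noiseless comparisons, searching over a geometric grid of radii appears in [13], and the complexity of finding stationary points is studied in [14].

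Tuning-free stochastic optimization has mostly been studied with gradients. Attia and Koren [2] and Khaled and Jin [3] match the tuned nonconvex rate up to logarithms; see also [15]. The key step, which goes back to [6], selects among candidate solutions by estimating their gradient norms. Comparisons cannot perform this step. For convex problems with gradient access, a large price of adaptivity is known [2], [3], [16], and we borrow from these works the device of a rare sample that the algorithm never sees. Our construction also uses a hidden path, as in lower bounds for local search [17]–[19]. To our knowledge, no separation between comparisons and values in the cost of adaptivity was known. Our matching method adapts the monotonicity test of Ergün et al. [20].

The success rule we use is the form given in [21]. Its noiseless theory includes convergence to critical points [22] and linear rates under additional structure [23], [24]. The closest work is [5], which treats noiseless smooth nonconvex functions and controls large steps by a Gaussian coupling. We do not claim the noiseless case as new. Theorem 3 concerns the stochastic problem, where Theorem 1 shows that a direct extension is false. We control large steps by Gaussian integration by parts, in the manner of density estimates in Malliavin calculus [25].

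## 3 The Cost of Full Adaptivity

We use the three assumptions of [1], with the variance measured in the $\ell_2$ norm. Throughout, $f$ is bounded below by $f_*$ and $\nabla f=\mathbb E[\nabla F]$.

**Assumption 1.** For all $x,y,\xi$, we have $\|\nabla F(x;\xi)-\nabla F(y;\xi)\|_*\le L\|x-y\|$.

**Assumption 2.** For all $x$, we have $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|_2^2\le\sigma^2$.

**Assumption 3.** All samples are drawn independently from the same distribution.

### 3.1 Problem class and baselines

**Definition 1.** A *comparison algorithm* draws samples and sees only labels for them. In each query it chooses two points $x,y$ and a nonempty multiset $\mathcal D$ of labels. It learns the sign of $f_{\mathcal D}(y)-f_{\mathcal D}(x)$ at cost $|\mathcal D|$. It may randomize, reuse samples, and return any point $\hat x$.

This covers any number of workers and any communication pattern. In particular, it covers DES.

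Multiplying $F$ by a positive constant changes no comparison. We can therefore normalize the product of $L$ and the initial gap. Their ratio remains unknown, and it defines the length scale that a step-size must match.

**Definition 2.** For $\rho\ge1$ and $\sigma\in(0,1]$, the class $\mathcal P(n,\rho,\sigma)$ contains the problems on $\mathbb R^n$ that satisfy Assumptions 1–3 in the $\ell_2$ norm, start at $x_0=0$, and have

$$L=1/\ell,\qquad f(x_0)-f_*\le\ell\qquad\text{for some }\ell\in[1,\rho].$$

The algorithm knows $n$, $\rho$ and $\sigma$, but not $\ell$.

The following baselines use known arguments [2], [6], [9].

**Proposition 1.** *Let $\varepsilon\in(0,1]$. On $\mathcal P(n,\rho,\sigma)$, the guarantee $\mathbb E\|\nabla f(\hat x)\|_2\le\varepsilon$ is achieved by a comparison algorithm of cost $\mathcal O(n\rho\varepsilon^{-4})$. It is also achieved with $\mathcal O(n\varepsilon^{-4}\log^2(2\rho))$ evaluations of $F$.*

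### 3.2 Lower bound

**Theorem 1.** *Let $n\ge2$, $N\ge1$, $\varepsilon\in(0,1/16]$ and $\rho\ge CN^9/(\sigma\varepsilon)$. For every comparison algorithm of total cost at most $N$, there is a problem in $\mathcal P(n,\rho,\sigma)$ on which*

$$\mathbb P\{\|\nabla f(\hat x)\|_2>\varepsilon\}\ge c\min\left\{1,\frac{\log(1/\varepsilon)}{\log(2N/\sigma)}\right\}.\tag{2}$$

*The gradient noise of this problem is bounded by $\sigma$ almost surely. In particular, if $\rho\ge CN^9/\sigma$, then some problem in the class has*

$$\mathbb E\|\nabla f(\hat x)\|_2\ge\frac{c}{\log(2N/\sigma)}.\tag{3}$$

The proof builds about $\log N$ problems whose observed comparisons are identical. They all look like a round bowl with a small maze at the bottom. All but one are noiseless, and each of these is steep on a different ring around the maze. Together the rings force the algorithm to return a point near the center. In the remaining problem, a rare sample lifts the center above the starting point. The maze can then be steep and very long without violating the bound on the initial gap, and the algorithm cannot reach its end.

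**Remark (Adaptivity).** By (3), expected accuracy $\varepsilon$ requires

$$N\ge c\min\{(\sigma\rho)^{1/9},\ \sigma e^{c/\varepsilon}\}.$$

No comparison algorithm has cost polynomial in $1/\varepsilon$ and $\log\rho$. The polynomial dependence of DES on its step-size is therefore shared by every method with a polynomial rate. We have not optimized the exponent $1/9$.

**Remark (Confidence).** By (2), a small failure probability $\delta$ requires $N\ge\frac\sigma2\varepsilon^{-c/\delta}$ when $\rho$ is large. Confidence cannot be amplified by repetition.

**Remark (Visiting and returning).** The proof of Proposition 1 uses comparisons alone to produce $\mathcal O(\log(2\rho))$ points, one of which is good. The entire difficulty lies in deciding which point to return.

### 3.3 A matching method

We now show that the rate (3) is attained. Fix an integer $m\ge1$ and an odd integer $Q$, and put

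$$K=4^m,\qquad\theta=\frac1{mK},\qquad J=\lceil\log_2(m\rho/\theta)\rceil,\qquad s_j=2^j\theta\quad(0\le j\le J).$$

To test whether $y\preceq x$, we draw $Q$ fresh minibatches of size $\lceil4/\theta^2\rceil$. The test succeeds if most of them report $f_{\mathcal D}(y)\le f_{\mathcal D}(x)$.

A *segment* goes from a point $x$ to $x+s_jd$, where $d\in\{\pm e_1,\dots,\pm e_n\}$. Repeated halving divides it into dyadic pieces. The pieces of length $\theta$ are called *leaves*. A *trial* on the segment draws a uniformly random leaf $[y,y+\theta d]$ and makes two checks.

- **(a)** The far end is $\preceq$ the near end, both for the whole segment and for the two halves of every piece that strictly contains the leaf.
- **(b)** $y+\theta d\preceq y+\theta w/2$ for every $w\in\{\pm e_1,\dots,\pm e_n\}$.

If all tests succeed, the trial *passes* with the point $y$. Check (a) tests monotonicity at every scale. Check (b) tests that the slope along $d$ controls the whole gradient.

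---

**Algorithm 1** Multiscale search

1. For each $j=0,\dots,J$, walk from $x_0$ using segments of length $s_j$. At the current point, look for a direction $d$ on which $Q$ independent trials all pass. If there is one, accept that segment and move to its end. Stop when there is none, or after $K$ segments. Let $k_j$ be the number of accepted segments.
2. Apply the first rule that fits.
   - (i) If $k_j=0$ for some $j<m$, return $x_0$.
   - (ii) If $k_J>0$, select the first segment of walk $J$.
   - (iii) If at least $m$ walks have $0<k_j<K$, choose one of them uniformly and select its last segment.
   - (iv) Otherwise, let $j'$ be the least index with $k_{j'}=0$, and take $j\in[j'-m,j'-1]$ with $k_j=K$. Draw $i$ uniformly from $\{m+1,\dots,2m\}$. Select one of the first $2^i$ segments of walk $j$ uniformly.
3. Run $Q$ fresh trials on the selected segment. Return the point of the first trial that passes, or $x_0$ if none passes.

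---

**Theorem 2.** *For a suitable $Q=\mathcal O(m+\log(2n\rho))$, Algorithm 1 has cost at most $Cn^2128^m\log^4(2n\rho)$. On every problem in $\mathcal P(n,\rho,\sigma)$ it satisfies*

$$\mathbb E\|\nabla f(\hat x)\|_2\le\frac{23\sqrt n}{m}.$$

Taking $m=\lfloor\frac1{20}\log_2N\rfloor$ and using (3) gives the minimax rate.

**Corollary 1.** *Let $n\ge2$, let $N$ be sufficiently large in terms of $n$, and let $CN^9\le\rho\le\exp(N^{1/8})$. Then*

$$\frac c{\log N}\le\inf\ \sup_{\mathcal P(n,\rho,1)}\mathbb E\|\nabla f(\hat x)\|_2\le\frac{C\sqrt n}{\log N},$$

*where the infimum is over comparison algorithms of cost at most $N$.*

## 4 A Tuning-Free Method: The Voting ES

The hard problem of Theorem 1 has uphill moves that almost no minibatch detects. We now exclude this one phenomenon.

**Assumption 4.** There is $q>0$ such that, for a minibatch $\mathcal D$ of the size $b$ used by the algorithm,

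$$f(y)>f(x)\quad\Longrightarrow\quad\mathbb P\{f_{\mathcal D}(y)>f_{\mathcal D}(x)\}\ge q.$$

The assumption allows most minibatches to give the wrong answer. It follows from standard conditions on the shape of the noise.

**Proposition 2.** *Let $X=F(y;\xi)-F(x;\xi)-(f(y)-f(x))$. If $X$ is symmetric for all $x,y$, then Assumption 4 holds with $q=1/2$. If $\mathbb E[X^4]\le\kappa(\mathbb E[X^2])^2$ for all $x,y$ and some $\kappa\ge3$, then it holds with $q=1/(4\kappa)$. Both statements are valid for every $b$.*

### 4.1 Implementation

Algorithm 2 is a $(1+1)$-ES in which selection is made by $M$ workers. An offspring is rejected as soon as $V$ workers object. The threshold $V$ is low enough that the minority who notice an uphill move can block it. With a shared random seed, each worker sends and receives one bit per round.

---

**Algorithm 2** Voting ES

**Require:** initial solution $x_0$; initial step-size $\alpha_0>0$; optional cap $\bar\alpha\in[\alpha_0,\infty]$; number of rounds $T$, a multiple of 20; minibatch size $b$; veto threshold $V\in\{1,\dots,M\}$.

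1. For $t=0,\dots,T-1$:
   - Sample $u_t\sim\mathcal N(0,I)$ and set $y_t=x_t+\alpha_tu_t$.
   - In parallel, each worker $i$ draws a fresh minibatch $\mathcal D_i$ of size $b$. It objects if $f_{\mathcal D_i}(y_t)>f_{\mathcal D_i}(x_t)$.
   - If fewer than $V$ workers object, set $x_{t+1}=y_t$ and $\alpha_{t+1}=\min\{2\alpha_t,\bar\alpha\}$.
   - Otherwise, set $x_{t+1}=x_t$ and $\alpha_{t+1}=2^{-1/4}\alpha_t$.
2. Draw $k$ uniformly from $\{T/20+1,\dots,T/10\}$. Return the $k$-th accepted offspring, or $x_T$ if fewer than $k$ were accepted.

---

### 4.2 Convergence properties

As in [1], we allow a generic norm in Assumption 1. Put $U=\mathbb E\|u\|^2$ for $u\sim\mathcal N(0,I)$.

**Theorem 3.** *Let Assumptions 1–4 hold. Let $\Delta>0$ satisfy $f(x_0)-f_*\le\Delta$, and define $\alpha_*=\sqrt{\Delta/(LU)}$. Suppose that*

$$\bar\alpha\ge\alpha_*,\qquad V\le1+\frac{qM}2,\qquad T\ge240\left(1+\left|\log\frac{\alpha_0}{\alpha_*}\right|\right).$$

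*Then there is an event $\mathcal G$ of probability at least $1-Te^{-qM/8}$ such that the output of Algorithm 2 satisfies*

$$\mathbb E\big[\|\nabla f(\hat x)\|_2\,\mathbb I\{\mathcal G\}\big]\le C\left(\sqrt{\frac{LU\Delta}T}+\sigma\sqrt{\frac M{Vb}}\right).\tag{4}$$

*If also $\bar\alpha<\infty$ and $qM\ge16\log(2T^2\bar\alpha/\alpha_*)$, then (4) holds without the indicator.*

**Remark (Convergence rate).** On $\mathcal P(n,\rho,\sigma)$ we have $U=n$. Choose $\alpha_0=\bar\alpha=\rho/\sqrt n$ and $V=\lceil qM/2\rceil$. Expected accuracy $\varepsilon$ is then reached with

$$T=\mathcal O(n\varepsilon^{-2}+\log\rho),\qquad M=\mathcal O(q^{-1}\log(T\rho)),\qquad b=\lceil C\sigma^2q^{-1}\varepsilon^{-2}\rceil.$$

The total cost is $TMb=\tilde{\mathcal O}(nq^{-2}\varepsilon^{-4})$. For constant $q$, this matches the tuned bound of [9] up to logarithms. By comparison, the bound of [1] calls for order $n^2\varepsilon^{-4}$ rounds even after tuning, although it does not need Assumption 4.

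**Remark (Parameters).** The choices $V=1$ and $\bar\alpha=\infty$ are always allowed in (4). They give the unmodified one-fifth rule with unanimous selection, which uses no knowledge of $L$, $\Delta$, $\sigma$ or $q$.

**Remark (Dimension).** For the $\ell_\infty$ norm, $U\le4\log(\sqrt2n)$ [1]. The same algorithm then depends only logarithmically on the dimension.

**Remark (Dependence on $q$).** The problems in Theorem 1 satisfy Assumption 4 with $q=1/(4N)$ for every $b\le N$, as shown at the end of Appendix A. A method whose cost is polynomial in $1/\varepsilon$ and $\log\rho$ must therefore also pay a polynomial factor in $1/q$.

## 5 Conclusion

Under smoothness and bounded variance, comparisons are exponentially weaker than function values when the length scale is unknown. The minimax rate is $\Theta(1/\log N)$ in fixed dimension. The cause is an ascent that minibatches almost never detect. When such ascents are excluded, a veto among logarithmically many workers lets the classical success rule attain the rate of tuned random search.

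Several questions remain. We have not determined the best exponent of $\rho$, or the dependence on $n$ in Corollary 1. The workers in Algorithm 2 provide reliability rather than a linear speedup, and our analysis does not cover heterogeneous data. The results are theoretical, and their constants have not been optimized.

# Supplementary Appendices

## Appendix A: Proof of Theorem 1

We work in $\mathbb R^2$. For $n>2$, the functions ignore the remaining coordinates. Write $z=(s,y)$ and $r=\|z\|_2$.

### A.1 A common ordering

Let $S(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This is a nondecreasing $C^2$ function with $|S'|\le2$ and $|S''|\le6$. Let $\psi(v)=(1-v^2)_+^3$.

Fix a $C^2$ function $h\ge0$ that vanishes outside $[-2,3]$, is nondecreasing on $[-2,2]$, and has $h'=4$ on $[-1,2]$. Note that $h\ge8$ on $[1,2]$.

Put $P=2N+2$ and $\tau=1/(32P^2)$. Let $W_0=0$, and let $W_1,\dots,W_P$ be independent and uniform on $[0,1/(2P)]$. Define a path by $w(s)=0$ for $s\le1$, by $w(s)=W_P$ for $s\ge2$, and by

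$$w(s)=W_i+(W_{i+1}-W_i)\,S\big(P(s-1)-i\big)\quad\text{for }1+\tfrac iP\le s\le1+\tfrac{i+1}P.$$

Then $|w'|\le1$ and $|w''|\le3P$. Finally, set

$$g(z)=\frac{r^2}2-h(s)\,\psi\!\left(\frac{y-w(s)}\tau\right),\qquad\mathcal Z=\{2\le s\le3,\ |y-W_P|<\tau\}.$$

Thus $g$ is a bowl with a narrow valley that ends in $\mathcal Z$.

**Lemma 1.** *The following hold for every choice of the $W_i$.*

1. *$-C\le g\le r^2/2$ everywhere, and $g=r^2/2$ for $r\ge4$.*
2. *For $r\le4$, the gradient and the Hessian of $g$ have norms at most $C/\tau$ and $C/\tau^2$, respectively.*
3. *$\|\nabla g\|_2\ge\tau/4$ outside $\mathcal Z$.*

*Proof.* The valley term is supported where $s\in[-2,3]$ and $|y|\le1/(2P)+\tau\le1/4$. This gives claim 1. Claim 2 follows from the chain rule, since $|w'|\le1$ and $|w''|\le1/\tau$.

For claim 3, put $v=(y-w(s))/\tau$. We have

$$\partial_yg=y-\frac{h(s)\psi'(v)}\tau,\qquad\partial_sg+w'(s)\,\partial_yg=s+w'(s)y-h'(s)\psi(v).\tag{5}$$

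*Case $s\le1$.* Here $w=w'=0$ and $y\psi'(v)\le0$, so $|\partial_yg|\ge|y|$. This suffices if $|y|\ge\tau/4$. Otherwise $\psi(v)>3/4$, and $\partial_sg=s-h'(s)\psi(v)\le-1$.

*Case $s\ge1$ with $|v|\ge1$, or $s>3$.* Here $\nabla g=z$, which has norm at least 1.

*Case $1\le s\le2$ with $|v|<1$.* The second expression in (5) is at least $1/4$ when $\psi(v)\le1/8$. It is at most $-3/4$ when $\psi(v)\ge3/4$. In both situations $\|\nabla g\|_2\ge1/(4\sqrt2)$. If $1/8<\psi(v)<3/4$, then $1-v^2>1/2$ and $|v|>1/4$. Hence $|\psi'(v)|>3/8$ and $|\partial_yg|\ge3/\tau-1/4\ge1$.

These cases cover the complement of $\mathcal Z$. ∎

The *reference run* of an algorithm is the run in which a query on two points $z,z'$ is answered by the sign of $g(z')-g(z)$, whatever the minibatch.

**Lemma 2.** *The output of the reference run lies in $\mathcal Z$ with probability at most $1/4$, over the $W_i$ and the randomness of the algorithm.*

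*Proof.* List the queried points and then the output as $z_t=(s_t,y_t)$, where $1\le t\le2N+1<P$. Consider a simulated run that assigns to $z_t$ the value $g(z_t)$ if $s_t\le1+t/P$, and the value $\|z_t\|_2^2/2$ otherwise. The assigned value depends only on $z_t$ and $W_1,\dots,W_t$. By induction, $z_t$ is independent of $W_t,\dots,W_P$.

Call $t$ *lucky* if $s_t>1+t/P$ and $|y_t-w(s_t)|<\tau$. When $s_t>1+t/P$, the value $w(s_t)$ is a convex combination of at most two of $W_t,\dots,W_P$. One of the weights is at least $1/2$, so the conditional density of $w(s_t)$ is at most $4P$. Some index is therefore lucky with probability at most $P\cdot8P\tau=1/4$.

If no index is lucky, all assigned values equal those of $g$, so the simulated run is the reference run. In that case the output is not in $\mathcal Z$, because an output in $\mathcal Z$ would be lucky. ∎

### A.2 The hard problems

We say that a problem has *scale* $\ell$ if every sample function is $(1/\ell)$-smooth and the initial gap is at most $\ell$.

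**The central problem.** Put $A=4e^{32}/\tau$. By Lemma 1 there is an absolute constant $C_1\ge4e^{32}$ such that $Ae^{-g}\le C_1/\tau$, and such that the Hessian of $Ae^{-g}$ has norm at most $C_1\tau^{-3}-1$. Set

$$B=\frac{C_1}\tau,\qquad p=\frac1{4N},\qquad R=\frac{4B}{p\sigma},\qquad H(z)=B\left(1-S\!\left(\frac{2r}R-1\right)\right).$$

Note that $R\ge16B$ and $B\ge A\ge1$. All our problems start at $z_0=(R,0)$.

With $\xi\sim\mathrm{Bernoulli}(p)$, define

$$F_{\rm c}(z;\xi)=-Ae^{-g(z)}+\frac\xi pH(z),\qquad\text{so that}\qquad f_{\rm c}=-Ae^{-g}+H.$$

The gradient noise is at most $\|\nabla H\|_2/p\le4B/(pR)=\sigma$. The Hessian of $H/p$ has norm at most $24B/(pR^2)\le1$. Hence each sample function is $C_1\tau^{-3}$-smooth.

To bound the gap, note that $f_{\rm c}(z_0)<0$. For $r\le R/2$ we have $H=B$, and so $f_{\rm c}\ge0$. For $r\ge R/2$ we have $f_{\rm c}\ge-Ae^{-R^2/8}$. The gap is therefore at most

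$$Re^{-R^2/8}\le R^{-3}\le\tau^3/C_1.$$

This problem has scale $\ell_{\rm c}=\tau^3/C_1$.

On $\mathcal A_{\rm c}=\{r\le8\}\setminus\mathcal Z$, the function $H$ is constant and $g\le32$. Lemma 1 then gives

$$\|\nabla f_{\rm c}\|_2\ge Ae^{-32}\tau/4=1>\varepsilon\quad\text{on }\mathcal A_{\rm c}.\tag{6}$$

**The ring problems.** Put $\gamma=1/(64\varepsilon^2)\ge4$ and $r_j=8\gamma^j$. Let $J$ be the largest integer with $r_J\le R$.

For $0\le j<J$, define $\Theta_j$ by $\Theta_j(0)=0$ and a continuous derivative. The derivative equals $0$ on $[0,r_j/2]$, equals $2\varepsilon$ on $[r_j,\gamma r_j]$, equals $0$ on $[2\gamma r_j,\infty)$, and is linear in between. Define $\Theta_J$ in the same way, except that $\Theta_J'=2\varepsilon$ on all of $[r_J,\infty)$. The $j$-th problem is noiseless, with

$$f_j(z)=\Theta_j(r)-\eta e^{-g(z)},\qquad\ell_j=\frac{r_j}{8\varepsilon}.$$

The Hessian of $\Theta_j(r)$ has eigenvalues $\Theta_j''$ and $\Theta_j'/r$. Both are at most $4\varepsilon/r_j=1/(2\ell_j)$ in absolute value. Moreover,

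$$0\le\Theta_j(R)\le4\varepsilon\gamma r_j=\ell_j/2,$$

where for $j=J$ we use $R<\gamma r_J$. The function $e^{-g}$ is bounded and has a bounded Hessian. So $f_j$ has scale $\ell_j$ once $\eta>0$ is small enough.

Let $\mathcal A_j=\{r_j\le r\le\gamma r_j\}$ for $j<J$, and let $\mathcal A_J=\{r\ge r_J\}$. On $\mathcal A_j$, both terms of $f_j$ are radial and increasing. Thus

$$\|\nabla f_j\|_2\ge2\varepsilon\quad\text{on }\mathcal A_j.\tag{7}$$

Since $\Theta_j$ vanishes on $[0,4]$, Lemma 1 gives $\Theta_j(r)=\Theta_j(\sqrt{2\max\{g,8\}})$. Hence $f_j$ is a strictly increasing function of $g$.

### A.3 Completing the proof

On each ring problem, the algorithm performs the reference run. On the central problem, it does so unless it uses a sample with $\xi=1$. It uses at most $N$ samples, so this has probability at most $Np=1/4$.

The sets $\mathcal A_{\rm c},\mathcal A_0,\dots,\mathcal A_J$ cover $\mathbb R^2\setminus\mathcal Z$. By (6), (7) and Lemma 2, the failure probabilities on these $J+2$ problems sum to at least $3/4-1/4=1/2$, on average over the $W_i$. Therefore, for some fixed $W_i$ and one of the problems, the failure probability is at least $1/(2J+4)$.

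We have $R\le CN^3/\sigma$ and $\log\gamma\ge\frac12\log(1/\varepsilon)$. Hence $J\le C\log(2N/\sigma)/\log(1/\varepsilon)$, which gives (2).

It remains to place the problems in the class. Replace every $F$ by $x\mapsto F(z_0+\ell_{\rm c}x;\xi)/\ell_{\rm c}$. This change is the same for all problems. It preserves comparisons, gradient norms and noise, and it divides all scales by $\ell_{\rm c}$. The new scales lie between $1$ and

$$\frac R{8\varepsilon\ell_{\rm c}}=\frac{2NC_1^2}{\sigma\varepsilon\tau^4}\le\frac{CN^9}{\sigma\varepsilon}\le\rho.$$

Taking $\varepsilon=1/16$ in (2) gives (3). ∎

We finally verify the last remark of Section 4. The ring problems are noiseless, so they satisfy Assumption 4 with $q=1$. In the central problem, a minibatch of size $b\le N$ with $k$ rare samples has $f_{\mathcal D}=-Ae^{-g}+\frac k{bp}H$. Consider a move that increases $f_{\rm c}$. If $H$ does not decrease, the move is noticed whenever $k\ge1$, since $bp\le1$. If $H$ decreases, it is noticed whenever $k=0$. Each of these events has probability at least $p$.

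## Appendix B: Proof of Theorem 2

Call a test of $y\preceq x$ *valid* if success implies $f(y)-f(x)\le\theta\|y-x\|_2$ and failure implies $f(y)-f(x)\ge-\theta\|y-x\|_2$.

Integrating Assumption 2 along a line shows that $F(y;\xi)-F(x;\xi)$ has variance at most $\sigma^2\|y-x\|_2^2$. By Chebyshev's inequality, one minibatch gives an invalid answer with probability at most $1/4$. By Hoeffding's inequality, the majority does so with probability at most $e^{-Q/8}$.

We first analyze an *ideal run*, in which invalid answers are corrected. In this run, trials on a fixed segment are still independent and identically distributed.

For a piece $I$ with near end $a$ and far end $a'$, define

$$\mu(I)=f(a)-f(a')+\theta\|a'-a\|_2.$$

This quantity is additive when $I$ is halved.

**Lemma 3.** *Consider segments of length $s$ starting at $x$, in the ideal run.*

1. *If $\|\nabla f(x)\|_\infty>3Ls+3\theta$, then for some direction every trial passes.*
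2. *If a trial on a segment $I$ passes with probability at least $1/2$, then $\mu(I)\ge0$, and its point $y$ satisfies*

$$\mathbb E\big[\|\nabla f(y)\|_\infty\mid\text{pass}\big]\le4\mu(I)/s+2\theta.$$

*Proof.* For claim 1, let $G=\|\nabla f(x)\|_\infty$ and choose $d$ with $\nabla f(x)^Td=-G$. Every tested relation $a'\preceq a$ satisfies

$$\nabla f(x)^T(a'-a)\le-\tfrac G3\|a'-a\|_2.$$

This is clear for check (a). For check (b), the left side is at most $-\theta G/2$, while $\|a'-a\|_2\le3\theta/2$. All tested points lie within distance $s$ of $x$. Hence

$$f(a')-f(a)\le(Ls-G/3)\|a'-a\|_2<-\theta\|a'-a\|_2,$$

and every valid test succeeds.

For claim 2, a passing trial implies $\mu(I)\ge0$. Call a leaf *sound* if $\mu\ge0$ on both halves of every piece that strictly contains it. Only sound leaves can pass. By additivity and induction on the depth, the values of $\mu$ on sound leaves are nonnegative and sum to at most $\mu(I)$.

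Suppose the leaf $I_y=[y,y+\theta d]$ passes. Apply check (b) with the steepest coordinate direction $w$ at $y$. Since $L\le1$,

$$f(y+\theta d)\le f(y)-\frac\theta2\|\nabla f(y)\|_\infty+\frac{\theta^2}8+\frac{3\theta^2}2.$$

Thus $\|\nabla f(y)\|_\infty\le2\mu(I_y)/\theta+2\theta$. Each leaf is drawn with probability $\theta/s$, so

$$\mathbb E\big[\mathbb I\{\text{pass}\}\,2\mu(I_y)/\theta\big]\le2\mu(I)/s.$$

Dividing by the pass probability proves the claim. ∎

*Proof of Theorem 2.* Condition on the walks of the ideal run. Suppose for now that every accepted segment has pass probability at least $1/2$. We bound the gradient at a point drawn from the selected segment conditionally on passing. Three facts will be used.

- The values of $\mu$ on the first $k$ segments of a walk with step $s$ are nonnegative. They sum to at most $\ell+k\theta s$.
- If such a walk stops at $x$ with fewer than $K$ segments, then $\|\nabla f(x)\|_\infty\le3s/\ell+3\theta$.
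- For every $a>0$, we have $\sum_{i\in\mathbb Z}\min\{2^ia,(2^ia)^{-1}\}\le4$.

Recall that $K\theta=1/m$.

*Rule (i).* The second fact gives $\|\nabla f(x_0)\|_\infty\le3\cdot2^m\theta+3\theta\le6/m$.

*Rule (ii).* Since $s_J\ge m\rho$, Lemma 3 bounds the expected $\ell_\infty$ norm by $4\ell/s_J+6\theta\le10/m$.

*Rule (iii).* Suppose walk $j$ is chosen. The point lies within distance $s_j$ of the end of the walk, so its gradient has $\ell_\infty$ norm at most $4s_j/\ell+3\theta$. By Lemma 3, the expected norm is also at most $4\ell/s_j+4K\theta+2\theta$. It is therefore at most

$$4\min\{s_j/\ell,\ \ell/s_j\}+6/m.$$

Averaging over at least $m$ distinct values of $j$ gives at most $22/m$.

*Rule (iv).* Rules (i) and (ii) do not apply, so $j'$ exists and $j'\ge m$. The $m$ preceding walks are all nonempty. Since rule (iii) does not apply, one of them has $K$ segments. Thus the rule is well defined.

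Put $s=s_j$. Because $k_{j'}=0$, we have $\|\nabla f(x_0)\|_\infty\le3\cdot2^ms/\ell+3\theta$. Given $i$, the point lies within distance $2^is$ of $x_0$. Its gradient therefore has $\ell_\infty$ norm at most $4\cdot2^is/\ell+3\theta$. Averaging Lemma 3 over the first $2^i$ segments also bounds the expected norm by $4\ell/(2^is)+6\theta$. Taking the smaller bound and averaging over $i$ gives at most $22/m$.

It remains to account for the exceptional events. At most $\Sigma=2nK(J+1)$ segments are tested in step 1. The whole algorithm makes at most

$$\Gamma=(\Sigma+1)\,Q\,(2J+2n+1)$$

tests. There are three exceptional events.

- The real and ideal runs differ. This has probability at most $\Gamma e^{-Q/8}$.
- A segment with pass probability below $1/2$ is accepted. This has probability at most $\Sigma2^{-Q}$.
- No such segment is accepted, but all final trials fail. This has probability at most $2^{-Q}$.

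Every possible output is within distance $Ks_J$ of $x_0$, and $\|\nabla f(x_0)\|_2\le\sqrt2$. So its gradient norm is at most $\sqrt2+2Km\rho$. A choice $Q=\mathcal O(m+\log(2n\rho))$ therefore makes the total contribution of these events at most $1/m$. Together with $\|\cdot\|_2\le\sqrt n\|\cdot\|_\infty$, this proves the error bound.

The cost is at most

$$\Gamma Q\lceil4/\theta^2\rceil\le Cn^2m^264^m(m+\log(2n\rho))^4\le Cn^2128^m\log^4(2n\rho).\qquad∎$$

## Appendix C: Proof of Theorem 3

Put $\Lambda=LU$ and $\bar\sigma=\sigma\sqrt{M/(Vb)}$.

For a Euclidean unit vector $z$, we have $\mathbb E[u\mid z^Tu]=(z^Tu)z$. Jensen's inequality then gives $\|z\|^2\le U$. Hence $f$ is $\Lambda$-smooth in the Euclidean norm, and

$$\|\nabla f(x)\|_2^2\le2\Lambda(f(x)-f_*),\qquad\|\nabla f(x+\alpha u)-\nabla f(x)\|_2\le\Lambda\alpha\frac{\|u\|}{\sqrt U}.\tag{8}$$

The Hessian exists almost everywhere, and $|\operatorname{tr}\nabla^2f|=|\mathbb E[u^T\nabla^2f\,u]|\le\Lambda$.

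The first lemma shows that a mutation rarely combines a small decrease with a large gradient, however large the step-size is. The parameter $\lambda$ appears only in the analysis.

**Lemma 4.** *Let $\alpha,\lambda>0$ and $y=x+\alpha u$ with $u\sim\mathcal N(0,I)$. Write $D=f(x)-f(y)$ and $G=\|\nabla f(y)\|_2$. Then*

$$\mathbb E\big[G\,\mathbb I\{0\le D<\lambda G\}\big]\le\lambda\left(3\Lambda+\frac{\|\nabla f(x)\|_2}\alpha\right).$$

*Proof.* Let $\Phi(y)$ be the Euclidean projection of $\lambda\nabla f(y)$ onto the centered ball of radius $D_+$. The projection is Lipschitz in both the vector and the radius. So $\Phi$ is locally Lipschitz, and both $\Phi$ and its derivative grow at most linearly. Gaussian integration by parts gives

$$\mathbb E[\operatorname{div}\Phi(y)]=\alpha^{-1}\mathbb E[\Phi(y)^Tu].\tag{9}$$

Two locally Lipschitz maps that agree on a set have the same derivative almost everywhere on that set. We apply this on three sets.

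- On $\{D\le0\}$, we have $\Phi=0$ and $\operatorname{div}\Phi=0$.
- On $\{D\ge\lambda G\}$, we have $\Phi=\lambda\nabla f$ and $\operatorname{div}\Phi\le\lambda\Lambda$.
- On $\{0<D<\lambda G\}$, we have $\Phi=D\nu$ with $\nu=\nabla f/G$. Hence

$$\operatorname{div}\Phi=-G+\frac DG\left(\operatorname{tr}\nabla^2f-\nu^T\nabla^2f\,\nu\right)\le-G+2\lambda\Lambda.$$

In addition, $G=0$ almost everywhere on $\{D=0\}$. Thus, almost everywhere,

$$G\,\mathbb I\{0\le D<\lambda G\}\le2\lambda\Lambda-\operatorname{div}\Phi.$$

By Assumption 1,

$$\mathbb E|\Phi(y)^Tu|\le\lambda\,\mathbb E|\nabla f(y)^Tu|\le\lambda\left(\|\nabla f(x)\|_2+\Lambda\alpha\right).$$

Taking expectations and using (9) completes the proof. ∎

Let $\mathcal G_t$ be the event that no offspring accepted before round $t$ increased $f$, and let $\mathcal G=\mathcal G_T$. Write $\mathbb E_t$ for expectation given the history before round $t$. Define

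$$r_t=\mathbb I\{\mathcal G_t\}\,\frac{(\|\nabla f(x_t)\|_2-160\bar\sigma)_+}{\Lambda\alpha_t}.$$

The next lemma shows that the step-size does not collapse while the gradient exceeds the noise level.

**Lemma 5.** *We have $\mathbb E[r_t]\le301$ for $T/20\le t\le T$.*

*Proof.* Write $g_t=\nabla f(x_t)$, and put

$$E_i=(\nabla f_{\mathcal D_i}(x_t)-g_t)^Tu_t,\qquad\bar E=\Big(\frac1V\sum_{i=1}^ME_i^2\Big)^{1/2}.$$

Since $\mathbb E_t[E_i^2]\le\sigma^2/b$, we have $\mathbb E_t[\bar E]\le\bar\sigma$. Fewer than $V$ workers can have $E_i>\bar E$. By Assumption 1, the offspring is therefore accepted whenever

$$g_t^Tu_t+\bar E+\tfrac12L\alpha_t\|u_t\|^2\le0.$$

If $r_t\ge80$, then $\|g_t\|_2\ge160(\bar\sigma+\Lambda\alpha_t/2)$. By Markov's inequality, the conditional acceptance probability is then at least

$$\mathbb P\left\{\mathcal N(0,1)\le-\tfrac18\right\}-\frac{8(\bar\sigma+\Lambda\alpha_t/2)}{\|g_t\|_2}\ge0.45-0.05=0.4.$$

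After a rejection, $r_{t+1}=2^{1/4}r_t$. After an acceptance with $\alpha_{t+1}=2\alpha_t$, (8) gives $r_{t+1}\le\frac12(r_t+\|u_t\|/\sqrt U)$. After an acceptance with $\alpha_{t+1}=\bar\alpha$, we use that $f(x_{t+1})\le f(x_0)$ on $\mathcal G_{t+1}$. Then (8) gives $r_{t+1}\le\sqrt{2\Lambda\Delta}/(\Lambda\bar\alpha)\le\sqrt2$.

For $r_t\ge80$, it follows that

$$\mathbb E_t[r_{t+1}]\le(0.4/2+0.6\cdot2^{1/4})r_t+2\le0.92r_t+2.$$

For $r_t<80$, it follows that $\mathbb E_t[r_{t+1}]\le1.19r_t+2\le0.92r_t+24$. Consequently $\mathbb E[r_t]\le0.92^tr_0+300$.

Finally, $r_0\le\sqrt2\alpha_*/\alpha_0$ and $0.92\le e^{-1/12}$. The condition on $T$ thus gives $0.92^tr_0\le1$ for $t\ge T/20$. ∎

*Proof of Theorem 3.* Given an uphill offspring, the workers object independently, each with probability at least $q$. Acceptance requires at most $V-1\le qM/2$ objections. By the Chernoff bound and a union bound over rounds, $\mathbb P\{\mathcal G^c\}\le Te^{-qM/8}$.

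Let $D_t=f(x_t)-f(y_t)$. Let $\mathcal B_t$ be the event that $\mathcal G_t$ holds, $y_t$ is accepted, and $D_t\ge0$. We claim that, for every $\lambda>0$,

$$\mathbb E_t\big[\|\nabla f(y_t)\|_2\,\mathbb I\{\mathcal B_t\}\big]\le\frac{\mathbb E_t[D_t\,\mathbb I\{\mathcal B_t\}]}\lambda+160\bar\sigma+\Lambda\lambda(3+r_t).\tag{10}$$

This is trivial outside $\mathcal G_t$. On $\mathcal G_t$ we have $\|\nabla f(x_t)\|_2\le160\bar\sigma+\Lambda\alpha_tr_t$, and there are two cases.

- If $\alpha_t\le\lambda$, then by (8) the left side is at most $\|\nabla f(x_t)\|_2+\Lambda\alpha_t$. This implies (10).
- If $\alpha_t>\lambda$, split according to whether $D_t\ge\lambda\|\nabla f(y_t)\|_2$. The first part is bounded by the first term on the right. Lemma 4 bounds the second part by the remaining terms.

The decreases before the first uphill acceptance telescope, so $\sum_tD_t\,\mathbb I\{\mathcal B_t\}\le\Delta$.

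Now consider the output rule. An accepted offspring is selected with probability at most $20/T$, and only if it was accepted in a round $t\ge T/20$. The fallback $x_T$ is used only when fewer than $T/10$ offspring were accepted. In that case

$$\alpha_T\le\alpha_02^{T/10-9T/40}=\alpha_02^{-T/8},$$

and on $\mathcal G$ we have $\|\nabla f(x_T)\|_2\le160\bar\sigma+\Lambda\alpha_02^{-T/8}r_T$. Summing (10) and applying Lemma 5 gives

$$\mathbb E\big[\|\nabla f(\hat x)\|_2\,\mathbb I\{\mathcal G\}\big]\le\frac{20\Delta}{T\lambda}+6080\Lambda\lambda+3360\bar\sigma+301\Lambda\alpha_02^{-T/8}.$$

Choose $\lambda=\alpha_*/\sqrt T$. The first two terms become constant multiples of $\sqrt{\Lambda\Delta/T}$. Since $\alpha_0\le\alpha_*e^{T/240}$ and $T\ge240$, we also have $\Lambda\alpha_02^{-T/8}\le\sqrt{\Lambda\Delta/T}$. This proves (4).

For the last statement, (8) gives

$$\|\nabla f(\hat x)\|_2\le\sqrt{2\Lambda\Delta}+\Lambda\bar\alpha\sum_{t<T}\frac{\|u_t\|}{\sqrt U}.$$

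The right side has root mean square at most $2T(\bar\alpha/\alpha_*)\sqrt{\Lambda\Delta}$. By the Cauchy–Schwarz inequality and the condition on $M$,

$$\mathbb E\big[\|\nabla f(\hat x)\|_2\,\mathbb I\{\mathcal G^c\}\big]\le2T^{3/2}\frac{\bar\alpha}{\alpha_*}e^{-qM/16}\sqrt{\Lambda\Delta}\le\sqrt{\Lambda\Delta/T}.\qquad∎$$

## Appendix D: Proof of Propositions 1 and 2

*Proof of Proposition 1.* Run a $(1+1)$-ES with a constant step-size $\alpha$ and a fresh minibatch of size $b$ in each round. Write $a=\nabla f(x)^Tu$ and $f_{\mathcal D}(x+\alpha u)-f_{\mathcal D}(x)=\alpha(a+e)$. By Assumptions 1–3, $\mathbb E|e|\le\sigma/\sqrt b+nL\alpha/2$.

We have $a\,\mathbb I\{a+e\le0\}\le\min\{a,0\}+|e|$. So the expected change of $f$ in one round is at most

$$-\frac\alpha{\sqrt{2\pi}}\|\nabla f(x)\|_2+\frac{\alpha\sigma}{\sqrt b}+nL\alpha^2.$$

A point chosen uniformly among the first $T$ iterates therefore satisfies

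$$\mathbb E\|\nabla f(\hat x)\|_2\le\sqrt{2\pi}\left(\frac\ell{\alpha T}+\frac{n\alpha}\ell+\frac\sigma{\sqrt b}\right).\tag{11}$$

Taking $\alpha=\sqrt{\rho/(nT)}$, $T=\lceil Cn\rho/\varepsilon^2\rceil$ and $b=\lceil C/\varepsilon^2\rceil$ proves the first claim.

For the second claim, take $T=\lceil Cn/\varepsilon^2\rceil$ and the same $b$. Run the method with $\alpha=2^j/\sqrt{nT}$ for $0\le j<J$, where $J=1+\lfloor\log_2\rho\rfloor$. By (11), one of the $J$ outputs has expected gradient norm at most $\varepsilon/2$.

Estimate the gradient at each output by coordinate forward differences of radius $\varepsilon/(4\sqrt n)$, on a fresh minibatch of size $\lceil64J/\varepsilon^2\rceil$. The largest of the $J$ estimation errors has expectation at most $\varepsilon/8+\varepsilon/8$. Returning the point with the smallest estimated norm thus gives expected gradient norm at most $\varepsilon$. The number of evaluations is $\mathcal O(nJ\varepsilon^{-4}+nJ^2\varepsilon^{-2})$. ∎

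*Proof of Proposition 2.* Let $Y$ be the sum of $b$ independent copies of $X$. An uphill move is noticed whenever $Y\ge0$. The symmetric case follows at once, and so does the case in which $X=0$ almost surely.

In the remaining case,

$$\mathbb E[Y^4]=b\,\mathbb E[X^4]+3b(b-1)(\mathbb E[X^2])^2\le\kappa(\mathbb E[Y^2])^2.$$

Hölder's inequality gives $(\mathbb E|Y|)^2\ge(\mathbb E[Y^2])^3/\mathbb E[Y^4]\ge\mathbb E[Y^2]/\kappa$. Since $\mathbb E[Y]=0$, we have $\mathbb E[Y_+]=\mathbb E|Y|/2$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{Y>0\}\ge\frac{(\mathbb E[Y_+])^2}{\mathbb E[Y^2]}\ge\frac1{4\kappa}.\qquad∎$$
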